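# The sharp limit of improvement in quadratic loss estimation for a normal mean with many nonnegative components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,I_p)$, where $s\ge1$ components of $\theta$ are known to be nonnegative. We determine how far the unbiased estimator of the quadratic loss of the maximum likelihood estimator can be improved as $s\to\infty$. Suppose that at least a fixed proportion $b\in(0,1)$ of the constraints are active, at unknown positions. The largest reduction of mean squared error that a loss estimator can guarantee is then asymptotic to $\kappa bs/\sqrt{2\pi\log s}$. The constant $\kappa$ is given by an extremal problem for subharmonic functions, and $1.57<\kappa<2.83$. This reduction is attained asymptotically by estimators which do not depend on $b$ and which dominate the unbiased estimator on the whole restricted parameter space.

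**Résumé.** Soit $X\sim N_p(\theta,I_p)$, où $s$ composantes de $\theta$ sont positives ou nulles. Lorsqu'une proportion au moins $b\in(0,1)$ des contraintes sont saturées, en des positions inconnues, le meilleur gain garanti sur l'estimateur sans biais du coût quadratique du maximum de vraisemblance équivaut à $\kappa bs/\sqrt{2\pi\log s}$ quand $s\to\infty$. Ce gain est atteint asymptotiquement par des estimateurs qui dominent l'estimateur sans biais.

**Key words:** Loss estimation; Unbiased loss estimator; Nonnegativity constraints; Second order minimaxity; Subharmonic functions.

**AMS 2010 Mathematics Subject Classification:** Primary 62C20; 62C15; Secondary 31A05.

## 1. Introduction

This paper asks how much can be gained over the unbiased estimator of the loss when a location parameter is subject to sign constraints. We observe $X\sim N_p(\theta,I_p)$ with $\theta\in\Theta=\mathbb R_+^s\times\mathbb R^{p-s}$ and $1\le s\le p$. The maximum likelihood estimator $\delta_0$ replaces $X_i$ by $\max(X_i,0)$ for $i\le s$. The identity of Stein (1981) gives the following unbiased estimator of its loss $\|\delta_0(X)-\theta\|^2$:
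$$\lambda^0(X)=p+\sum_{i=1}^s(X_i^2-2)1_{[X_i<0]}.$$

Without constraints, Johnstone (1988) showed that the unbiased estimator $p$ is dominated by $p-2(p-4)/\|X\|^2$ when $p\ge5$. The gain is $4(p-4)^2E_\theta\|X\|^{-4}$, which is less than $4$, while the risk is $2p$. Fourdrinier and Wells (1995, 2012) developed his method of differential inequalities. Ouassou and Rachdi (2011, 2013) carried it over to the present model and gave sufficient conditions for dominating $\lambda^0$. Bellec and Zhang (2021) computed the risk of Stein's estimator for general weakly differentiable rules. In the opposite direction, Zhang (2005) proved that unbiased sums of this kind are efficient to first order in nonparametric mixture models. These results do not determine the order of the best possible gain.

Every loss estimator can be written $\lambda=\lambda^0-H$. Its risk and its gain are
$$R(\lambda,\delta_0,\theta)=E_\theta\big[(\lambda(X)-\|\delta_0(X)-\theta\|^2)^2\big],\qquad \Gamma(H,\theta)=R(\lambda^0,\delta_0,\theta)-R(\lambda^0-H,\delta_0,\theta).$$
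Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We show that, for large $s$, the best gain is governed by
$$\frac{\kappa\,M(\theta)}{\sqrt{\log s}},\qquad\text{where } M(\theta)=\sum_{i=1}^s\phi(\theta_i).\tag{1}$$

In Section 2, we first show that $\lambda^0$ is inadmissible for all $p\ge s\ge1$. We then define $\kappa$. For each $\varepsilon>0$ and all large $s$, we construct a dominating estimator whose gain is everywhere at least (1), up to an error $\kappa\varepsilon s/\sqrt{\log s}$ (Theorem 1).

In Section 3, we show that no estimator exceeds the value of (1) at a point $\theta^0$ by more than this error throughout a neighbourhood of $\theta^0$ (Theorem 2). In this neighbourhood, $\varepsilon s$ of the constrained components and all the free components may vary. Corollary 1 is the statement of the abstract. The analytic lemmas are proved in the Appendix.

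The gain comes from the jump of $\lambda^0$ at $X_i=0$. The high frequencies of this jump add variance and contribute almost nothing to the mean. That smoothing an indicator yields a second order gain is known for the empirical distribution function (Read, 1972; Golubev and Levit, 1996). The cut-off frequency $\sqrt{\log s}$ is familiar from normal mixtures (see Kim, 2014). Here the constraints lower the critical frequency to $\tau\sqrt{\log s}$ with $\tau<0.81$, and $\kappa=4/(\pi\tau)$. Our lower bound adapts the van Trees argument (Gill and Levit, 1995). Its least favourable direction is built by the standard device of cutting off a holomorphic function and correcting it with Hörmander's estimate.

## 2. The Gaussian model framework

We write $\phi_t(x)=\phi(x-t)$, and $E_t$ for the expectation under $N(t,1)$. Constants $C$ and remainders $o(\cdot)$ may depend on the fixed numbers $\varepsilon$ and $\omega$ below. They are uniform in $p$, in the parameters and in the mixing distributions.

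### 2.1. The difference in risk and a first improvement

We have $\lambda^0-\|\delta_0-\theta\|^2=D+D'$, where
$$D=\sum_{i\le s}d(\theta_i,X_i),\qquad D'=\sum_{i>s}\big(1-(X_i-\theta_i)^2\big),\qquad d(t,x)=\begin{cases}1-(x-t)^2&\text{if }x\ge0,\\ x^2-1-t^2&\text{if }x<0.\end{cases}$$
For $t\ge0$ we have $|d(t,x)|\le1+(x-t)^2$. Moreover,
$$d(t,x)\phi_t(x)=-\phi_t''(x)+J_t(x),\qquad J_t(x)=2(x^2-tx-1)\phi_t(x)1_{[x<0]},\tag{2}$$
and both terms have integral zero. If $H$ is square integrable and depends only on $X_1,\dots,X_s$, then
$$\Gamma(H,\theta)=E_\theta[2HD-H^2],$$
which is concave in $H$. Put $q=q(\theta)=s^{-1}\sum_{i\le s}\Phi(-\theta_i)>0$.

**Lemma 1.** *Let $h_0(x)=(x^2-1)1_{[-1<x<0]}$ and $H_0=s^{-1}\sum_{i\le s}h_0(X_i)$. Then $\Gamma(H_0,\theta)\ge q/5$ on $\Theta$. In particular, $\lambda^0$ is inadmissible for all $p\ge s\ge1$.*

*Proof.* Since $h_0\le0$, we have $h_0d=h_0(h_0-t^2)\ge h_0^2$. By concavity, $\Gamma(H_0,\theta)\ge s^{-1}\sum_i E_{\theta_i}h_0^2$. By the monotone likelihood ratio property, $P_t(X>-\frac12\mid X<0)$ increases with $t$, and it exceeds $0.38$ at $t=0$. Thus $E_th_0^2\ge\frac9{16}(0.38)\Phi(-t)\ge\Phi(-t)/5$. □

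**Remark 1.** Theorem 1 of Ouassou and Rachdi (2013) requires a positive, twice weakly differentiable $h$ with $h^2+2\Delta h+4sh<0$. No such function exists when $s\ge1$. Indeed, let $r^2=2p/s$ and $g(x)=\prod_i\cos^4(x_i/r)1_{[|x_i|<\pi r/2]}$. Then $\Delta g\ge-2sg$, so
$$\int g\,(2\Delta h+4sh)=\int h\,(2\Delta g+4sg)\ge0.$$

### 2.2. The critical frequency

Write $z=x+iy$ and $x_+=\max(x,0)$. Let $Q(x)=x^2/2$ for $x\ge0$ and $Q(x)=x^2/4$ for $x<0$. Let $\mathcal V$ be the class of subharmonic functions $V$ on $\mathbb C$ such that
$$V(z)\le\tfrac12(1+x_+^2)\ \text{ on }\mathbb C,\qquad V(x)\le Q(x)\ \text{ on }\mathbb R.$$
The first condition will express a bound on the bias and the second a bound on the variance. Define
$$V_*=\sup_{V\in\mathcal V}V,\qquad \tau=\lim_{y\to0}\frac{V_*(iy)}{|y|},\qquad \kappa=\frac4{\pi\tau}.$$

**Lemma 2.**

1. *$V_*\in\mathcal V$ and $0\le V_*(z)\le Q(x)+|y|$.*
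2. *The limit $\tau$ exists and $\sqrt2/\pi\le\tau<0.81$. Hence $1.57<\kappa<2.83$.*
3. *If $0<\omega<\tau$, there is $c>0$ such that $V_*(z)\ge\omega|y|+c|z|^2$ near $0$.*

Let $w(x)=\sup_{t\ge0}\phi_t(x)=\phi(\min(x,0))$, and put
$$\|h\|_w^2=\int h^2w\,dx,\qquad \|f\|_*^2=\int|f|^2\frac{e^{|x|}}{w}\,dx.$$
Then $E_th^2\le\|h\|_w^2$ for $t\ge0$, $|\int hf|\le\|h\|_w\|f\|_*$, and $\phi^2/w=\phi(0)e^{-2Q}$.

The high-frequency part of a unit jump is
$$\eta(x)=1_{[x<0]}-\frac12+\frac1\pi\int_0^x\frac{\sin u}u\,du.$$
It satisfies $|\eta(x)|\le C/(1+|x|)$, and its Fourier transform is $\hat\eta(\xi)=i\xi^{-1}1_{[|\xi|>1]}$. By Plancherel's formula,
$$\int\eta(\nu x)\eta(\omega x)\,dx=\frac1{\pi\nu}\qquad(0<\omega\le\nu).\tag{3}$$
We set $\eta_\Omega(x)=\eta(\Omega x)1_{[|x|\le1]}$. For a probability $G$ on $\mathbb R_+$, we write $m_G=G*\phi$ and $J_G=\int J_t\,dG(t)$.

The next two lemmas concern signed normal mixtures on $\mathbb R_+$ of total variation at most about $e^{T^2/2}$. Near the origin, such mixtures reproduce the frequencies below $\tau T$ and no others.

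**Lemma 3.** *Let $0<\omega<\tau$. There is $\rho\in(0,1)$ such that, for all large $T$ and every probability $G$ on $\mathbb R_+$, some real function $v$ supported in $\mathbb R_+$ satisfies*
$$|v(t)|\le Ce^{\rho T^2/2}e^{-t},\qquad \big\|J_G-v*\phi+2m_G(0)\,\eta_{\omega T}\big\|_*\le C/T.$$

**Lemma 4.** *For $\nu=\tau$, there are functions $h=h_T$ such that, as $T\to\infty$,*
$$\sup_{t\ge0}|E_th|\le e^{-T^2/2},\qquad \|h+2\eta_{\nu T}\|_w^2=o(1/T).\tag{4}$$
*For $\nu=1$, the explicit function $h(x)=-2\eta(Tx)$ satisfies (4).*

*Proof of Lemmas 2, 3 and 4.* See Appendix.

### 2.3. A dominating estimator with the optimal gain

We first compute the effect of the correction $h$ on one component.

**Lemma 5.** *Let $\nu\in\{\tau,1\}$ and let $h$ satisfy (4). Uniformly in $t\ge0$, both $E_th^2$ and $E_t[h(X)d(t,X)]$ are equal to*
$$\frac{4\phi(t)}{\pi\nu T}+o(1/T).$$

*Proof.* By (3),
$$TE_t\eta_{\nu T}^2=\int_{|u|\le T}\eta(\nu u)^2\phi(u/T-t)\,du\longrightarrow\frac{\phi(t)}{\pi\nu}$$
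uniformly in $t$. Together with (4), this gives the first assertion. Note also that $\|h\|_w=O(T^{-1/2})$.

Let $B(t)=E_th$. By the Cauchy–Schwarz inequality, $|B'''|\le C$ on $\mathbb R_+$. A forward second difference with step $T^{-2}$ therefore gives
$$|B''(t)|\le4T^4e^{-T^2/2}+CT^{-2}=o(1/T).$$
By (2), $E_t[hd]=-B''(t)+\int hJ_t$. Lemma 3, with $\omega=\tau/2$ and $G$ the point mass at $t$, gives
$$\int hJ_t=\int_0^\infty Bv-2\phi(t)\int h\,\eta_{\omega T}+O(T^{-3/2}).$$
The first integral on the right is $O(e^{-(1-\rho)T^2/2})$. By (3) and (4), the second is $-2/(\pi\nu T)+o(1/T)$. □

Fix $\varepsilon\in(0,1)$. Take $T^2=(1+\varepsilon)\log s$ and $h=h_T$ as in Lemma 4. Let
$$S=\sum_{i\le s}h(X_i),\qquad N=\sum_{i\le s}1_{[X_i<0]},\qquad a=\frac{\varepsilon^2}2,\qquad \psi(u)=\min\{1,(u/a-1)_+\},$$
and define
$$H_\varepsilon=(1-\varepsilon)\,\psi(N/s)^{12}\,S+\varepsilon H_0.\tag{5}$$
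The factor $\psi^{12}$ switches the correction off when few observations are negative. The term $\varepsilon H_0$ pays for the switching.

**Theorem 1.** *Let $\nu\in\{\tau,1\}$ and $\varepsilon\in(0,1)$. For all $s\ge s_0(\varepsilon)$, $p\ge s$ and $\theta\in\Theta$,*
$$\Gamma(H_\varepsilon,\theta)>0\qquad\text{and}\qquad\Gamma(H_\varepsilon,\theta)\ge\frac4{\pi\nu}\,\frac{M(\theta)-\varepsilon s}{\sqrt{\log s}}.$$
*For $\nu=\tau$, the constant $4/(\pi\nu)$ is $\kappa$.*

*Proof.* By (4), $(E_\theta S)^2\le s^{1-\varepsilon}$. Independence and Lemma 5 give $E_\theta[S^2+D^2]\le Cs$ and
$$\Gamma(S,\theta)\ge\sum_{i\le s}E_{\theta_i}[2hd-h^2]-(E_\theta S)^2=\frac{4M(\theta)}{\pi\nu T}+o(s/T).\tag{6}$$

For any set $I$ of integers,
$$E_\theta\big[(S^2+D^2)1_{[N\in I]}\big]\le Cs^2\,P_\theta(\operatorname{dist}(N,I)\le1).\tag{7}$$
To see this, use $S^2\le s\sum_i h(X_i)^2$ and the same bound for $D$. The event $[N\in I]$ is contained in $[N-1_{[X_i<0]}\in I\cup(I-1)]$. The latter event is independent of $X_i$ and implies $\operatorname{dist}(N,I)\le1$.

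Put $\chi=\psi(N/s)^{12}$ and $\bar\chi=\psi(q)^{12}$, and note that $E_\theta N=sq$. We claim that, for large $s$,
$$\Gamma(\chi S,\theta)\ge(1-\varepsilon)\,\bar\chi\,\frac{4M(\theta)}{\pi\nu T}-\frac{\varepsilon q}{10}.\tag{8}$$

*Case $q\le a/6$.* Here $\bar\chi=0$. With $k=\lfloor as\rfloor$,
$$P_\theta(N\ge k)\le\frac{(sq)^k}{k!}\le\Big(\frac{3q}a\Big)^k\le\frac{6q}a\,2^{-k}.$$
Since $\chi=0$ unless $N>as$, (7) gives $\Gamma(\chi S,\theta)\ge-Cs^22^{-k}q$. This implies (8).

*Case $q>a/6$.* On the event $|N-sq|\le s^{2/3}$ we have $|\psi(N/s)-\psi(q)|\le s^{-1/3}/a$. Treating $\psi(q)\ge s^{-1/6}$ and $\psi(q)<s^{-1/6}$ separately, we get on this event
$$|\chi-\bar\chi|\le C(s^{-1/6}\bar\chi+s^{-2}).$$
On the complement we use (7) and Hoeffding's inequality. It follows that
$$|\Gamma(\chi S,\theta)-\Gamma(\bar\chi S,\theta)|\le E_\theta\big[|\chi-\bar\chi|(3S^2+D^2)\big]\le C(s^{5/6}\bar\chi+s^{-1}).$$
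Since $0\le\bar\chi\le1$, we have $\Gamma(\bar\chi S,\theta)\ge\bar\chi\,\Gamma(S,\theta)$. If $\bar\chi>0$, then $q>a$, and $\Phi(-t)\le2\phi(t)$ gives $M(\theta)\ge as/2$. In that case (6) yields
$$\Gamma(S,\theta)-Cs^{5/6}\ge(1-\varepsilon)\frac{4M(\theta)}{\pi\nu T}.$$
Finally $C/s\le\varepsilon q/10$ for large $s$, and (8) follows.

By concavity, (8) and Lemma 1,
$$\Gamma(H_\varepsilon,\theta)\ge(1-\varepsilon)^2\,\bar\chi\,\frac{4M(\theta)}{\pi\nu T}+\frac{\varepsilon q}{10}>0.$$
This proves the theorem when $M(\theta)\le\varepsilon s$.

Suppose that $M(\theta)>\varepsilon s$. Since $\phi(t)=\int_t^\infty u\phi(u)\,du\le\Phi(-t)^{1/2}$, we have $M(\theta)\le s\sqrt q$. Hence $q>2a$ and $\bar\chi=1$. We conclude with $(1-\varepsilon)^2(1+\varepsilon)^{-1/2}\ge1-5\varepsilon/2$ and $M(\theta)\le2s/5$. □

**Remark 2.** For $\nu=1$, the estimator is explicit. Indeed, $\lambda^0-S$ is obtained from $\lambda^0$ by replacing each term $-2\cdot1_{[X_i<0]}$ by $-1+\frac2\pi\int_0^{TX_i}\frac{\sin u}u\,du$. Theorem 1 guarantees for it the constant $4/\pi$, which is a fraction $\tau>0.45$ of $\kappa$.

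## 3. The limit of improvement

We now bound the gain of an arbitrary measurable loss estimator. The first step is a Bayesian inequality.

Let $G_1,\dots,G_s$ be probabilities on $\mathbb R_+$. Let $\mu_1,\dots,\mu_s$ be signed measures of total mass zero such that $\beta|\mu_i|\le\alpha G_i$, where $\beta>0$ and $0<\alpha<1$. Draw $\xi$ from the density $\varpi(\xi)=\beta^{-1}\cos^2(\pi\xi/(2\beta))$ on $[-\beta,\beta]$. Given $\xi$, draw $\theta_i\sim G_i+\xi\mu_i$ independently. Put
$$m_i=G_i*\phi,\qquad f_i=\mu_i*\phi,\qquad F_i=-m_i''+J_{G_i},\qquad e_i^2=\int\frac{(F_i-f_i)^2}{m_i}.$$

**Lemma 6.** *Under this prior, $Y=E[D\mid X_1,\dots,X_s]$ satisfies*
$$EY^2\le\frac{\pi^2}{\beta^2}+\frac1{1-\alpha}\sum_{i=1}^s(e_i+\sqrt6\,\alpha)^2.$$

*Proof.* Let $m_{i,\xi}$ and $F_{i,\xi}$ be the functions $m_i$ and $F_i$ associated with $G_i+\xi\mu_i$. By (2),
$$E[D\mid X_1,\dots,X_s,\xi]=\sum_i\frac{F_{i,\xi}}{m_{i,\xi}}(X_i).$$
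The logarithmic derivative in $\xi$ of the joint density is $(\varpi'/\varpi)(\xi)+\sum_i(f_i/m_{i,\xi})(X_i)$. Its conditional mean given the observations is zero, because $\varpi(\pm\beta)=0$. Hence
$$Y=E\Big[\sum_i\frac{F_{i,\xi}-f_i}{m_{i,\xi}}(X_i)-\frac{\varpi'}{\varpi}(\xi)\ \Big|\ X_1,\dots,X_s\Big].$$
Given $\xi$, the summands are independent and centred. Also $E(\varpi'/\varpi)^2=\pi^2/\beta^2$. By Jensen's inequality,
$$EY^2\le\frac{\pi^2}{\beta^2}+\sum_i\sup_\xi\int\frac{(F_{i,\xi}-f_i)^2}{m_{i,\xi}}.$$
It remains to use $m_{i,\xi}\ge(1-\alpha)m_i$ and the Cauchy–Schwarz bound
$$\int\frac{(F_{i,\xi}-F_i)^2}{m_i}\le\alpha^2\int E_td^2\,dG_i(t)\le6\alpha^2.\qquad\square$$

For $\theta^0\in\Theta$, let
$$\mathcal B_\varepsilon(\theta^0)=\big\{\theta\in\Theta:\ \#\{i\le s:\theta_i\ne\theta_i^0\}\le\varepsilon s\big\}.$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$. For all $s\ge s_1(\varepsilon)$, $p\ge s$ and $\theta^0\in\Theta$, and for every measurable $H$,*
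$$\inf_{\theta\in\mathcal B_\varepsilon(\theta^0)}\Gamma(H,\theta)\le\kappa\,\frac{M(\theta^0)+\varepsilon s}{\sqrt{\log s}}.$$

*Proof.* Take $T^2=\log s$ and $\omega=\tau/(1+\varepsilon)$.

*The base distributions.* Let $G_i$ have an atom of mass $1-\varepsilon/2$ at $\theta_i^0$ and, in addition, the density
$$\tfrac\varepsilon4\,e^{-t}1_{[t\ge0]}+\tfrac\varepsilon4\,e^{-(t-\theta_i^0)}1_{[t\ge\theta_i^0]}.$$
Then $m_i(0)\le\phi(\theta_i^0)+\varepsilon/5$. Keeping only $t\in[x_+,x_++1]$ in the first exponential term gives $m_i(x)\ge\frac\varepsilon4e^{-3/2}e^{-|x|}w(x)$. Therefore
$$\int f^2/m_i\le C\|f\|_*^2\quad\text{for every }f.\tag{9}$$

*The perturbations.* Let $v_i$ be given by Lemma 3 for $G_i$, and let $c_i=\int v_i$. Fix a bounded function $k$ supported in $[0,1]$ with $\int k=\int tk=0$ and $\int t^2k=2$. Put $k_T(t)=T^3k(Tt)$ and
$$\mu_i=v_i-G_i*k_T-c_iG_i.$$
This measure has mass zero. The convolution of $G_i$ with the uniform law on $[0,1]$ is at most $CG_i$, so $|G_i*k_T|\le CT^3G_i$. Hence $|\mu_i|\le Cs^{\rho/2}G_i$. We may therefore take $\beta=s^{-(1+\rho)/4}$ and $\alpha=Cs^{-(1-\rho)/4}$.

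*The errors $e_i$.* We have $F_i-f_i=R_i+c_im_i$, where
$$R_i=(J_{G_i}-v_i*\phi)+G_i*(k_T*\phi-\phi'').$$
Since $\int R_i=-c_i$, we have $e_i^2\le\int R_i^2/m_i$. By Taylor's formula,
$$|k_T*\phi-\phi''|(x)\le CT^{-1}\sup_{0\le u\le1}|\phi'''(x-u)|.$$
The Cauchy–Schwarz inequality then gives
$$\int\frac{[G_i*(k_T*\phi-\phi'')]^2}{m_i}\le\int\frac{(k_T*\phi-\phi'')^2}\phi\le\frac C{T^2}.$$
With Lemma 3 and (9), we obtain
$$e_i\le2m_i(0)\Big(\int\frac{\eta_{\omega T}^2}{m_i}\Big)^{1/2}+\frac CT.$$
The functions $1/m_i$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$. By (3), it follows that $e_i^2\le(4m_i(0)+o(1))/(\pi\omega T)$. Since $M(\theta^0)\le2s/5$, Lemma 6 gives
$$EY^2\le\frac{(1+\varepsilon)\kappa}T\Big(M(\theta^0)+\frac{\varepsilon s}5+o(s)\Big)\le\frac\kappa T\Big(M(\theta^0)+\frac{4\varepsilon s}5+o(s)\Big).\tag{10}$$

*Restriction of the prior.* Let $A$ be the event $[\theta\in\mathcal B_\varepsilon(\theta^0)]$. Given $\xi$, each $\theta_i$ differs from $\theta_i^0$ with probability at most $3\varepsilon/4$ when $s$ is large. By Hoeffding's inequality, $P(A^c)\le e^{-\varepsilon^2s/8}$.

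Let $Y_A=E[D\mid X_1,\dots,X_s,A]$ and $\Pi=P(A^c\mid X_1,\dots,X_s)$. Then
$$Y_A=Y-E[D1_{A^c}\mid X_1,\dots,X_s]+\Pi Y_A.$$
We have $\|\Pi\|_4\le P(A^c)^{1/4}$ and $\|Y_A1_A\|_4\le\|D\|_4\le Cs$. By Hölder's inequality,
$$\|Y_A1_A\|_2\le\|Y\|_2+Cs\,P(A^c)^{1/4}.\tag{11}$$

Give the free components independent $N(0,\sigma^2)$ priors. Then $E[D'\mid X]$ is centred, is independent of the constrained part, and has variance $2(p-s)/(1+\sigma^2)^2$. Under the prior conditioned on $A$, the average gain is largest when $H$ is the posterior mean of $D+D'$. Thus
$$\inf_{\theta\in\mathcal B_\varepsilon(\theta^0)}\Gamma(H,\theta)\le\frac{E[Y_A^21_A]}{P(A)}+\frac{2(p-s)}{(1+\sigma^2)^2}.$$
Let $\sigma\to\infty$ and apply (10) and (11). □

The two theorems together give the exact value of the best guaranteed gain.

**Corollary 1.** *Fix $0<b<1$. Let $\Theta_b$ be the set of $\theta\in\Theta$ for which at least $bs$ of $\theta_1,\dots,\theta_s$ vanish. Then, uniformly in $p\ge s$,*
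$$\lim_{s\to\infty}\frac{\sqrt{\log s}}s\ \sup_H\inf_{\theta\in\Theta_b}\Gamma(H,\theta)=\frac{\kappa b}{\sqrt{2\pi}}.$$
*The limit is the same whether the supremum is taken over all loss estimators or only over those which dominate $\lambda^0$ on $\Theta$.*

*Proof.* On $\Theta_b$ we have $M(\theta)\ge bs\phi(0)$, so Theorem 1 gives the lower bound as $\varepsilon\to0$.

For the upper bound, take $\varepsilon<1-b$. Let $\theta^0$ have $\lceil(b+\varepsilon)s\rceil$ constrained components equal to $0$ and the others equal to $1/\varepsilon$. Then $\mathcal B_\varepsilon(\theta^0)\subset\Theta_b$. Apply Theorem 2, and let $s\to\infty$ and then $\varepsilon\to0$. □

**Comment**

The risk of $\lambda^0$ lies between $p$ and $6p$. For $s=p$, the best relative gain on $\Theta_b$ therefore tends to zero, but only like $(\log p)^{-1/2}$.

Some uniformity is necessary in Theorem 2, because the loss is observable when $\theta$ is known. For the same reason, $b=1$ is excluded from the corollary.

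We have no closed form for $\tau$ and no numerical values for $s_0$ and $s_1$. The results concern the maximum likelihood estimator in the Gaussian model with known variance. Shrinkage estimators and general spherical laws are not treated.

## 4. Appendix

We use standard facts on subharmonic functions, for which see Ransford (1995). We also use the one-variable case of Theorem 4.4.2 of Hörmander (1990).

**Lemma 7.** *Let $W$ be subharmonic on $\mathbb C$ and let $\int_{\mathbb C}|g|^2e^{-2W}<\infty$. There is a locally square integrable function $\Psi$ with $\bar\partial\Psi=g$ and*
$$\int_{\mathbb C}|\Psi|^2e^{-2W}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-2W}.$$

**Proof of Lemma 2**

*Part 1.* Let $V\in\mathcal V$. Since $Q''\le1$, the function $V-Q(x)+y^2/2$ is subharmonic. It is at most $1$ on the strip $0\le y\le1$, and at most $0$ on $\mathbb R$. By the maximum principle it is at most $y$ on the strip. The same argument applies for $y\le0$, and so
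$$V(z)\le Q(x)+\ell(|y|),\qquad \ell(y)=\begin{cases}y-y^2/2&\text{if }y\le1,\\ 1/2&\text{if }y>1.\end{cases}\tag{12}$$
The upper semicontinuous regularization of $V_*$ is subharmonic. It inherits the continuous bounds (12) and $(1+x_+^2)/2$. It therefore belongs to $\mathcal V$ and equals $V_*$. Since $0\in\mathcal V$, we have $V_*\ge0$. Clearly $V_*(\bar z)=V_*(z)$.

*Existence of $\tau$.* On the half-disc $\{|z|<1/4,\ y>0\}$, (12) gives $V_*<1/2$. Poisson modifications of $V_*$ inside this half-disc thus remain in $\mathcal V$, so $V_*$ is harmonic there.

The map $\zeta=z/(1+16z^2)$ sends the half-disc conformally onto the upper half-plane. It sends imaginary points to imaginary points, and $\operatorname{Im}\zeta/y\to1$ as $z\to0$. By the Herglotz representation,
$$V_*(z)=\operatorname{Im}\zeta\,\Big(a_0+\int|t-\zeta|^{-2}\,d\mu(t)\Big)$$
with $a_0\ge0$ and $\mu\ge0$. Monotone convergence shows that $\tau=a_0+\int t^{-2}d\mu$ exists, and it is finite by (12). Fatou's lemma gives
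$$\liminf_{z\to0,\ y\ne0}V_*(z)/|y|\ge\tau.\tag{13}$$

*Part 3.* For small $c_1>0$, the function $V_1=c_1\log|1+(e^z-1)^2|$ belongs to $\mathcal V$, and $V_1=c_1(x^2-y^2)+O(|z|^3)$. Choose $\omega'<\tau$ and $\gamma\in(0,1)$ with $(1-\gamma)\omega'>\omega$. By (13), near $0$,
$$V_*\ge(1-\gamma)\omega'|y|+\gamma V_1\ge\omega|y|+\tfrac12\gamma c_1|z|^2.$$

*Lower bound for $\tau$.* Let
$$V_2(z)=\int_0^{\sqrt2}t\Big(\frac12+\frac1\pi\arctan\frac{x-t}{|y|}\Big)dt.$$
This function is harmonic off $\mathbb R$, extends continuously to $\mathbb R$ with values $\min(x_+^2/2,1)$, and is at most $1/2+x_+^2/4$.

The function $\max(V_2,x_+^2/2)$ is subharmonic off $\mathbb R$. At real points it touches its subharmonic minorant $x_+^2/2$, so it has the sub-mean property there too. Hence it belongs to $\mathcal V$, and
$$\tau\ge\lim_{y\downarrow0}V_2(iy)/y=\sqrt2/\pi.$$

*Upper bound for $\tau$.* On the quadrant $\{x<1/2,\ y>0\}$, $V_*$ is bounded. It is at most $\min(Q,1/2)$ on the horizontal side and at most $1/8+\ell(y)$ on the vertical side. We bound $V_*$ by the Poisson integral of these data, whose kernel is obtained by reflection. Taking the normal derivative at $0$ gives
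$$\pi\tau\le\int_{-\infty}^{1/2}\min\big(Q(t),\tfrac12\big)\Big(\frac1{t^2}-\frac1{(1-t)^2}\Big)dt+\int_0^\infty\big(\tfrac18+\ell(t)\big)\frac{2t\,dt}{(\frac14+t^2)^2}.$$
The first integral is $\frac12\log(1+\sqrt2)+\log2-\frac12$. The second is $\frac12+2\arctan2-\frac12\log5$. Their sum is $2.5434\ldots<0.81\pi$. □

**Proof of Lemma 3**

Choose $\rho\in(\omega/\tau,1)$ and put $W(z)=\rho T^2V_*(z/T)$. By Lemma 2,
$$W(z)\le\tfrac\rho2(T^2+x_+^2),\qquad W(z)\le\rho Q(x)+T|y|.\tag{14}$$
The same lemma provides $r>0$ and $c\in(0,1/8)$ such that
$$W(z)\ge\omega T|y|+2c|z|^2\qquad\text{for }|z|\le2rT.\tag{15}$$

*Step 1: removing the high frequencies.* Let $\sigma(z)=((e^z-1)/z)^4$. This entire function is positive on $\mathbb R$, and $|\sigma(z)|\le Ce^{4x_+}(1+|z|)^{-4}$. Put
$$\Lambda(x)=\phi(x)\sigma(x)e^{cx^2},\qquad u=J_G/\Lambda.$$
Then $\Lambda^2e^{|x|}/w\le Ce^{9|x|-x^2/4}$. The function $u$ vanishes for $x>0$. For $x<0$,
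$$u(x)=\frac{2e^{-cx^2}}{\sigma(x)}\int(x^2-tx-1)e^{tx-t^2/2}\,dG(t),$$
so $|u|+|u'|\le Ce^{-cx^2/2}$ there, uniformly in $G$. Also $\Lambda(0)u(0-)=-2m_G(0)$. Let
$$u_0(z)=\frac1{2\pi}\int_{-\omega T}^{\omega T}\hat u(\xi)e^{i\xi z}\,d\xi,\qquad\text{so that }|u_0(z)|\le CTe^{\omega T|y|}.$$

Integration by parts gives $\hat u(\xi)=i\xi^{-1}\big(u(0-)-\widehat{u'}(\xi)\big)$, where $u'$ is the pointwise derivative. Hence
$$\|u-u_0-u(0-)\eta(\omega T\,\cdot)\|_{L^2(\mathbb R)}\le C/T.$$
We multiply by $\Lambda$. Since $|\eta(\omega Tx)|\le C/(T|x|)$ and $(\Lambda(x)-\Lambda(0)1_{[|x|\le1]})/x$ has finite norm $\|\cdot\|_*$, we obtain
$$\|J_G-\Lambda u_0+2m_G(0)\eta_{\omega T}\|_*\le C/T.\tag{16}$$

*Step 2: correcting the growth.* Let $A(z)=e^{cz^2}u_0(z)$, so that $\Lambda u_0=\phi\sigma A$. By (15), $|A|e^{-W}\le CTe^{-c|z|^2}$ for $|z|\le2rT$.

Let $\chi$ be a smooth cut-off, equal to $1$ for $|z|\le rT$ and to $0$ for $|z|\ge2rT$, with $|\nabla\chi|\le C/T$. Apply Lemma 7 to $g=A\,\bar\partial\chi$. The function $L=\chi A-\Psi$ is entire. In the $L^2$ space with weight $e^{-2W}(1+|z|^2)^{-2}$, the norm of $\Psi$ is at most $CTe^{-cr^2T^2}$ and the norm of $L$ is at most $CT$.

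The sub-mean inequality on unit discs and (14) give
$$|L(z)|\le CT(1+|z|^2)\exp\big(\tfrac\rho2(T^2+x_+^2)+x_+\big),\tag{17}$$
$$|L(x)|\le CT(1+x^2)\exp\big(\rho Q(x)+|x|+T\big)\qquad(x\in\mathbb R).\tag{18}$$
For real $|x|\le rT-1$, the function $\Psi=A-L$ is holomorphic on the unit disc around $x$. It therefore satisfies (18) with the extra factor $e^{-cr^2T^2}$. For $|x|>rT-1$, we use (18) and $|A(x)|\le CTe^{cx^2}$. Since $\rho<1$ and $c<1/8$, this range contributes only Gaussian tails. Altogether, for some $c'>0$,
$$\|\phi\sigma(L-A)\|_*^2\le C\int|L-A|^2e^{9|x|-2Q(x)}dx\le Ce^{-c'T^2}.\tag{19}$$

*Step 3: the mixing function.* Put $K=\sigma L$. By (17),
$$|K(z)|\le CT(1+|z|)^{-2}\exp\big(\tfrac\rho2(T^2+x_+^2)+5x_+\big).$$
Define
$$v(t)=\frac{e^{t^2/2}}{2\pi}\int_{\mathbb R}K(x+iy)e^{-(x+iy)t}\,dy.$$
By Cauchy's theorem this does not depend on $x$. Letting $x\to-\infty$ shows that $v(t)=0$ for $t<0$. For $t\ge0$, the choice $x=t$ gives
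$$|v(t)|\le CTe^{\rho T^2/2}e^{-(1-\rho)t^2/2+5t}\le CTe^{\rho T^2/2}e^{-t}.$$
By Fourier inversion, $K(x)=\int e^{xt-t^2/2}v(t)\,dt$, that is, $\phi\sigma L=v*\phi$. Now (16) and (19) give the required approximation. Finally, we replace $v$ by its real part and increase $\rho$ slightly to absorb the factor $T$. □

**Proof of Lemma 4**

For $h(x)=-2\eta(Tx)$ and $T\ge1$, Parseval's formula gives
$$|E_th|\le\frac2\pi\int_T^\infty\xi^{-1}e^{-\xi^2/2}d\xi\le e^{-T^2/2}.$$
Also $\|h+2\eta_T\|_w^2=O(T^{-2})$. This settles the case $\nu=1$.

*Duality.* For $\nu=\tau$, we work in the real Hilbert space $L^2(w)$, where $E_th=\langle h,\phi_t/w\rangle$. The set
$$\mathcal C=\{h:\ |E_th|\le e^{-T^2/2}\text{ for all }t\ge0\}$$
is the polar of $\{\pm e^{T^2/2}\phi_t/w:\ t\ge0\}$. Let $h$ be the projection of $h_1=-2\eta_{\tau T}$ on $\mathcal C$, and let $r=h_1-h$. We must show that $T\|r\|_w^2\to0$.

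The functional $\langle r,\cdot\rangle$ attains its maximum over $\mathcal C$ at $h$, and this maximum is nonnegative. Expanding $\|r+h\|_w^2=\|h_1\|_w^2\le C/T$, we get for large $T$
$$\|r\|_w^2\le C/T,\qquad\langle r,h\rangle\le1,\qquad\|r\|_w^2\le\langle r,h_1\rangle.\tag{20}$$
By the bipolar theorem, $f=rw$ is a limit in $L^2(1/w)$ of finite sums $\sum c_j\phi_{t_j}$ with $t_j\ge0$ and $\sum|c_j|\le e^{T^2/2}$. These sums are entire and bounded in modulus by $e^{(T^2+y^2)/2}w(x)$. By Montel's theorem, $f$ has an entire version with the same bound.

*Comparison with $V_*$.* For $\gamma>0$, let $f_\gamma(z)=\gamma^{-1}\int_0^\gamma f(z-t/T)\,dt$. Since $w$ is nondecreasing, $f_\gamma$ obeys the same bound as $f$. This reads
$$|f_\gamma(z)/\phi(z)|\le e^{(T^2+x_+^2)/2}.$$
On $\mathbb R$, the Cauchy–Schwarz inequality and (20) give
$$f_\gamma(x)^2\le\gamma^{-1}Tw(x)\|r\|_w^2\le Cw(x)/\gamma.$$
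Hence $|f_\gamma(x)/\phi(x)|\le C_\gamma e^{Q(x)}$, with $C_\gamma\ge1$ independent of $T$. Unless $f_\gamma\equiv0$, the function $T^{-2}\log\big(|f_\gamma(Tz)/\phi(Tz)|/C_\gamma\big)$ therefore belongs to $\mathcal V$. In all cases,
$$|f_\gamma(z/T)|\le C_\gamma|\phi(z/T)|\exp\big(T^2V_*(z/T^2)\big).\tag{21}$$

*Passage to the limit.* By (20), the functions $g_T(x)=f(x/T)$ are bounded in $L^2(\mathbb R)$. Let $g$ be a weak limit along a sequence $T\to\infty$. On $\mathbb R$, the functions $f_\gamma(\cdot/T)$ converge pointwise to $g^\gamma=\gamma^{-1}\int_0^\gamma g(\cdot-t)\,dt$.

By (21), Lemma 2 and Montel's theorem, $g^\gamma$ extends to an entire function with
$$|g^\gamma(z)|\le C_\gamma e^{|y|},\qquad|g^\gamma(iy)|\le C_\gamma e^{\tau|y|}.$$
The Phragmén–Lindelöf principle in each quadrant gives $|g^\gamma(z)|\le C_\gamma e^{\tau|y|}$. By the Paley–Wiener theorem, the Fourier transform of $g^\gamma$ is supported in $[-\tau,\tau]$. Letting $\gamma\to0$, the same holds for $g$. Thus $g$ is orthogonal to $\eta(\tau\,\cdot)$.

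By (20), along the sequence,
$$T\|r\|_w^2\le T\int fh_1=-2\int_{|x|\le T}g_T(x)\eta(\tau x)\,dx\longrightarrow0.$$
Every sequence $T\to\infty$ has such a subsequence, so $T\|r\|_w^2\to0$. □

## References

Bellec, P. C. and Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics.* **49**, 1864–1903.

Fourdrinier, D. and Wells, M. T., 1995. Estimation of a loss function for spherically symmetric distributions in the general linear model. *The Annals of Statistics.* **23**, 571–592.

Fourdrinier, D. and Wells, M. T., 2012. On improved loss estimation for shrinkage estimators. *Statistical Science.* **27**, 61–81.

Gill, R. D. and Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.* **1**, 59–79.

Golubev, G. K. and Levit, B. Y., 1996. Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics.* **5**, 357–368.

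Hörmander, L., 1990. *An Introduction to Complex Analysis in Several Variables.* Third edition. North-Holland, Amsterdam.

Johnstone, I., 1988. On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV* (S. S. Gupta and J. O. Berger, Eds.). **1**, 361–379.

Kim, A. K. H., 2014. Minimax bounds for estimation of normal mixtures. *Bernoulli.* **20**, 1802–1818.

Ouassou, I. and Rachdi, M., 2011. Estimation du coût quadratique quand certaines composantes du paramètre de position sont positives. *C. R. Acad. Sci. Paris, Sér. I.* **349**, 995–998.

Ouassou, I. and Rachdi, M., 2013. Quadratic loss estimation of a location parameter when a subset of its components is unknown. *Afrika Statistika.* **8**, 561–575.

Ransford, T., 1995. *Potential Theory in the Complex Plane.* Cambridge University Press.

Read, R. R., 1972. The asymptotic inadmissibility of the sample distribution function. *The Annals of Mathematical Statistics.* **43**, 89–95.

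Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics.* **9**, 1135–1151.

Zhang, C.-H., 2005. Estimation of sums of random variables: examples and information bounds. *The Annals of Statistics.* **33**, 2022–2041.
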